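# Change of Order and the Number of Statistics in Projection Theorems for Analytic Power-Law Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection theorems reduce minimum divergence estimation on a power-law model to equations in finitely many sample averages. We study how far the number of these averages can be lowered by changing the order of the divergence, for positive real-analytic densities on connected sample and parameter spaces. We construct one-parameter models on which a change of order lowers it from a finite value $R$ to $O((\ln R)^2)$. We also prove that, for a fixed pair of orders, a large finite $R$ cannot be lowered below a constant multiple of $(\ln R/\ln\ln R)^{1/4}$. A reduction to polylogarithmic size, in passing from order $\beta$ to order $\alpha$, is possible exactly when $(\beta-1)/(\alpha-1)$ is a positive rational number that is not an integer.

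## I. Introduction

A divergence measures the discrepancy between two probability distributions, and minimizing it between the data and a model gives an estimator. The divergences commonly used in robust inference carry an order $\alpha>0$, $\alpha\neq1$, which the statistician chooses. Let $\Pi=\{p_\theta:\theta\in\Theta\}$ be a model with common support $\mathbb S$. Let $P$ be a weighted sample, that is, a finitely supported distribution on $\mathbb S$. We consider the estimating equation $\sum_xP(x)\psi_\theta(x)=0$ in the following two cases.

(a) For the Basu et al. divergence [2],
$$\psi_\theta(x)=p_\theta(x)^{\alpha-1}\nabla\ln p_\theta(x)-\int p_\theta^\alpha\,\nabla\ln p_\theta. \tag{1}$$

(b) For the Jones et al. divergence [15],
$$\psi_\theta(x)=p_\theta(x)^{\alpha-1}\left[\nabla\ln p_\theta(x)-\frac{\int p_\theta^\alpha\,\nabla\ln p_\theta}{\int p_\theta^\alpha}\right]. \tag{2}$$

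Here $\nabla$ is the gradient in $\theta$, and the integrals are assumed to converge absolutely.

A projection theorem expresses such an equation through the averages of finitely many fixed statistics. The prototype concerns relative entropy and exponential families [7]. Csiszár and Matúš [6] treated Bregman divergences. On finite alphabets, Kumar and Sundaresan [17] treated the Jones et al. divergence, and Kumar and Sason [16] the Hellinger divergence. Gayen and Kumar [11, Th. 10] extended the projection equations to continuous families that need be neither canonical nor regular. For the Jones et al. divergence these are the $\mathbb M^{(\alpha)}$-families
$$p_\theta(x)=Z(\theta)\big[h(x)+w(\theta)^\top f(x)\big]^{1/(\alpha-1)}, \tag{3}$$
on which the sample enters only through the averages of $h$ and $f$.

In that theorem the order of the divergence is the one that appears in the representation (3). The same model may have such representations at several orders, with different numbers of statistics. Suppose that the theorem applies at order $\beta$ and needs $R$ statistics. How few can suffice at another order $\alpha$?

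The closest earlier work concerns sparse polynomials. Suppose that $p_\theta(x)^{\beta-1}$ is proportional to $Q(x\theta)$ for a polynomial $Q$, and that $\alpha-1=2(\beta-1)$. The question then compares the numbers of terms of $Q$ and $Q^2$. The constructions of Erdős [8] and of Coppersmith and Davenport [5] save a fixed power of $R$. Al Helal and Lebl [1] note that such polynomials give kernels whose rank drops on taking a power. In the other direction, Schinzel [20] proved the conjecture of Rényi and Erdős that the number of terms of $Q^2$ tends to infinity with that of $Q$. Schinzel and Zannier [21] obtained a logarithmic lower bound. These results concern the special kernels $Q(x\theta)$, whereas $f$ and $w$ in (3) need not be monomials.

We work with non-constant models for which $p_\theta(x)$ is positive and jointly real analytic, and $\mathbb S$ and $\Theta$ are connected and open. Put
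$$\lambda:=\frac{\beta-1}{\alpha-1}.$$
We obtain the following results for these models.

1. For each positive rational $\lambda$ that is not an integer, we construct one-parameter models that need a finite, arbitrarily large number $R$ of statistics at order $\beta$, and only $O((\ln R)^2)$ at order $\alpha$ (Theorem 3). An elementary instance needs more than $10^{11}$ statistics at order $3/2$ and at most $484$ at order $2$ (Example 2).
2. For fixed orders and large finite $R$, every model needs at least a constant multiple of $(\ln R/\ln\ln R)^{1/4}$ statistics at order $\alpha$ (Theorem 6 and Corollary 7).
3. No other pair of orders allows a reduction to polylogarithmic size (Corollary 7).

Section II identifies the number of statistics with a rank and gives examples. Section III contains the general construction and Section IV the lower bound. Section V concludes the paper. The Appendix proves an interpolation lemma used in Section IV.

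## II. The rank of a power-law model: definition and examples

The *rank* of a kernel $u(x,\theta)$ is the dimension of the span of the functions $u(\cdot,\theta)$. It equals the least number of terms in a representation $u=\sum_if_i(x)w_i(\theta)$. In a shortest representation the $f_i$ are linearly independent combinations of functions $u(\cdot,\theta)$, and similarly for the $w_i$. They are therefore analytic when $u$ is.

**Definition 1.** Let $\mathbb S$ and $\Theta$ be connected open subsets of Euclidean spaces. We call $\Pi$ an *analytic model* if $p_\theta(x)$ is positive and real analytic on $\mathbb S\times\Theta$ and the $p_\theta$ are not all equal. For real $\alpha\ne1$, let $r(\alpha)$ be the rank of $p_\theta(x)^{\alpha-1}$.

We always have $r(\alpha)\geq2$. The model is an $\mathbb M^{(\alpha)}$-family exactly when $r(\alpha)<\infty$. The same holds for the $\mathbb B^{(\alpha)}$-families of [11], which belong to the Basu et al. divergence.

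The next proposition shows that the rank counts the statistics that estimation requires. It is a variant, for averages and estimating equations, of the generalized Fisher–Darmois–Koopman–Pitman theorem of [12].

**Proposition 2.** *For an analytic model and either of (1) and (2), let $\ell$ be the least number of functions whose averages determine the solution set of the estimating equation for every weighted sample. Then $r(\alpha)-2\le \ell\le r(\alpha)$.*

*Proof.* Let $V$ be the span of the functions $p_\theta^{\alpha-1}$. If $V$ has finite dimension, the components of $\psi_\theta$ lie in the span of $1$ and $V$. Hence $\ell\le r(\alpha)$.

Suppose that $g_1,\dots,g_\ell$ suffice. Let $\sigma$ be a finitely supported signed measure annihilating $W:=\operatorname{span}\{1,g_1,\dots,g_\ell\}$, and fix $\theta$. Since $\psi_\theta$ is continuous and has mean zero under the positive density $p_\theta$, zero lies in the relative interior of the convex hull of $\psi_\theta(\mathbb S)$. Thus $\theta$ solves the equation for some weighted sample $P$ that charges every atom of $\sigma$. For small $\epsilon>0$, the weighted sample $P+\epsilon\sigma$ gives the same averages of the $g_j$. Hence $\sigma$ annihilates $\psi_\theta$.

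It follows that $G_\sigma(\theta):=\sum_x\sigma(x)p_\theta(x)^{\alpha-1}$ satisfies $\nabla G_\sigma=c(\theta)G_\sigma$, with $c$ independent of $\sigma$. Any two of these analytic functions are therefore proportional. So the common kernel in $V$ of all the $\sigma$, which is $V\cap W$, has codimension at most one. This gives $r(\alpha)\le\ell+2$. ∎

*Remark 1.* The $\mathscr E^{(\alpha)}$-families of the Hellinger divergence are the $\mathbb M^{(2-\alpha)}$-families [11, Rem. 4]. Replacing $(\alpha,\beta)$ by $(2-\alpha,2-\beta)$ leaves $\lambda$ unchanged, so our results on ranks cover them too.

**Example 1 (Regular families).** For an identifiable $k$-parameter model with $r(\alpha)<\infty$, the map from $\theta$ to the line through $p_\theta^{\alpha-1}$ is continuous and injective. Hence $r(\alpha)\ge k+1$ at every order. An identifiable regular $\mathbb M^{(\beta)}$-family has $r(\beta)=k+1$, so no change of order helps. This includes the Student families with positive degrees of freedom studied in [11].

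Curved families can behave quite differently.

**Example 2 (An elementary model with a large gap).** Let $\mathbb S=\Theta=(0,1)$ and $n\geq1$. For $1\le i\le2n$, put
$$y_i=\sqrt{x+i},\qquad z_i=\sqrt{\theta+2n+1-i},\qquad \rho=\sqrt{x+\theta+2n+1},$$
so that $y_i^2+z_i^2=\rho^2$. Define
$$K(x,\theta):=\sum_{\epsilon,\epsilon'\in\{-1,1\}}\ \prod_{i=1}^{2n}(\rho+\epsilon y_i+\epsilon'z_i).$$
This expression is even in $\rho$, so it is a polynomial in $x,\theta,y_i,z_i$. Hence every $K^j$, $j\ge1$, has finite rank. We claim that $K>0$ and
$$\operatorname{rank}K^2\le(n+2)^2,\qquad \operatorname{rank}K^j\ge4^{n-1}\quad\text{for odd }j\geq1. \tag{4}$$

For $S,T\subseteq\{1,\dots,2n\}$, let $K_{S,T}$ be obtained from $K$ by reversing the signs of $y_i$ for $i\in S$ and of $z_i$ for $i\in T$. Put
$$\Phi_S=\prod_{i\in S}(\rho-y_i)\prod_{i\notin S}(\rho+y_i),\qquad \Psi_T=\prod_{i\in T}(\rho-z_i)\prod_{i\notin T}(\rho+z_i).$$
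These numbers are positive. We have
$$(\rho+\epsilon y_i+\epsilon'z_i)^2=2(\rho+\epsilon y_i)(\rho+\epsilon'z_i),$$
and $\rho+\epsilon y_i+\epsilon'z_i$ is negative exactly when $\epsilon=\epsilon'=-1$. If $|S|$ and $|T|$ are even, the sizes of $S\cap T$, $S^c\cap T$, $S\cap T^c$ and $S^c\cap T^c$ have the same parity. In that case
$$K_{S,T}=(-1)^{|S\cap T|}\,2^n\big(\sqrt{\Phi_S}+\sqrt{\Phi_{S^c}}\big)\big(\sqrt{\Psi_T}+\sqrt{\Psi_{T^c}}\big). \tag{5}$$

Taking $S=T=\emptyset$ gives $K>0$ and
$$K^2=4^n\Big[\prod_i(\rho+y_i)+\prod_i(\rho-y_i)+2\prod_iz_i\Big]\Big[\prod_i(\rho+z_i)+\prod_i(\rho-z_i)+2\prod_iy_i\Big].$$
As a function of $\theta$, the first bracket lies in the span of $1,\theta,\dots,\theta^n$ and $\prod_iz_i$. Its rank is thus at most $n+2$. The second bracket is treated symmetrically, which proves the first part of (4).

Analytic continuation around the distinct branch points reverses the signs of the $y_i$ and $z_i$ one at a time. A shortest representation of $K^j$ continues along the same paths. Hence the rank of $K^j$ is at least that of the matrix $(K_{S,T}^j)$ at any fixed $(x,\theta)$. For odd $j$, equation (5) shows that the submatrix on sets of even size is $\big((-1)^{|S\cap T|}\big)$, up to scaling of rows and columns. Its columns are characters of the group of even subsets under symmetric difference. Two distinct sets give the same character only when they are complementary. The rank is therefore $2^{2n-2}$, which proves (4).

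Now take $p_\theta(x)\propto K(x,\theta)^2$ and $n=20$. Then
$$r(2)\le484,\qquad 2^{38}\le r(3/2)<\infty,\qquad 2^{38}\le r(5/2)<\infty.$$
Thus the gain can come from raising the order or from lowering it.

## III. Models with a large gap for every fractional ratio

In this section we obtain the same gap for every denominator of $\lambda$. We use two classical ideas: division in a Jacobian produces functions with multiple zeros, and torsion points give the distinct characters that underlie the Weil pairing [18].

For a divisor $D$ on a curve, $\mathcal L(D)$ denotes the space of rational functions $\phi$ with $\operatorname{div}\phi\ge-D$. The word *general* means outside a proper Zariski closed set.

**Theorem 3.** *Let $\lambda=a/m$, where $a\ge1$ and $m\ge2$ are coprime. For every $g\ge1$ there is a one-parameter analytic model on a bounded interval with*
$$r(\alpha)\le m^2(g+1)^2\qquad\text{and}\qquad m^{2g}\le r(\beta)<\infty.$$

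*Proof.* The proof has three parts.

*(i) The kernel.* Let $C$ be the smooth projective curve of genus $g$ defined by $y^2=z^{2g+1}+1$, and let $o$ be its point at infinity. Embed $C$ in its Jacobian by $c\mapsto[c-o]$, and put
$$X:=\{x\in\operatorname{Jac}(C):mx\in C\},\qquad\pi(x):=mx.$$
Then $\pi:X\to C$ is an unramified covering with group $(\mathbb Z/m)^{2g}$. It is connected, because the embedding induces an isomorphism on first homology. The curve $X$ is defined over $\mathbb R$ and has the smooth real point $0$, so it contains real arcs.

Let $j\in\{1,m-1\}$, and regard $x$ as the generic point of $X$, over the field $\mathbb R(X)$. Since $C$ has the rational point $o$, the degree $g$ class $g[o]-jx$ is represented by a line bundle over this field. By Riemann–Roch it contains an effective divisor $E_j(x)$. The divisor
$$mE_j(x)+j\,\pi(x)-(mg+j)\,o \tag{6}$$
has class $-mjx+jmx=0$. It is therefore the divisor of a function
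$$\phi_j(x,\cdot)\in\mathbb R(X)\otimes\mathcal L\big((mg+j)o\big).$$
The last space has dimension $(m-1)g+j+1\le m(g+1)$. Hence the real rational function
$$u(x,t):=\phi_1\big(x,\pi(t)\big)\,\phi_{m-1}\big(t,\pi(x)\big) \tag{7}$$
on $X\times X$ has rank at most $m^2(g+1)^2$.

Choose small real arcs $\mathbb S,\Theta\subset X$ such that $u$ is regular and non-zero on the closure of $\mathbb S\times\Theta$. After a change of sign, $u$ is positive there. Identify the arcs analytically with bounded intervals and set
$$p_\theta(x)\propto u(x,\theta)^{1/(\alpha-1)}.$$
The normalizing factor is analytic and does not affect ranks. Thus $r(\alpha)\le m^2(g+1)^2$, and $r(\beta)$ is the rank of $u^\lambda$.

*(ii) Finiteness of $r(\beta)$.* Let $\Lambda\subset X\times X$ be the divisor $\{\pi(x)=\pi(t)\}$, and disregard fibres of the two projections. By (6), the divisors of the factors in (7) are $\Lambda$ and $(m-1)\Lambda$, each plus $m$ times an effective divisor. Their sum is $mD$ with $D$ effective. Consequently, for $x$ outside a finite set $\Sigma$,
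$$\operatorname{div}u(x,\cdot)=mD_x+G,$$
where $G$ does not depend on $x$. We may take $\mathbb S$ disjoint from $\Sigma$.

Fix $x_0\in\mathbb S$. The class of $D_x-D_{x_0}$ is an $m$-torsion point of $\operatorname{Jac}(X)$. It depends continuously on $x$ in the connected set $X\setminus\Sigma$, so it is zero. Therefore
$$u(x,\cdot)/u(x_0,\cdot)=k_x^m\qquad\text{for some }k_x\in\mathcal L(D_{x_0}).$$
It follows that $r(\beta)$ is the dimension of
$$W:=\operatorname{span}\{k_x^a:x\in\mathbb S\}\subseteq\mathcal L(aD_{x_0}),$$
which is finite. The line through $k_x$ depends algebraically on $x$, and $\mathbb S$ is Zariski dense. Hence $W$ contains $k_x^a$ for every $x\in X\setminus\Sigma$.

*(iii) The lower bound on $r(\beta)$.* Let $x_1,\dots,x_{m^{2g}}$ be a general fibre of $\pi$. The second factor of (7) is the same at all these points. Hence
$$\Big(\frac{k_{x_i}}{k_{x_l}}\Big)^m=\frac{\phi_1(x_i,\cdot)}{\phi_1(x_l,\cdot)}\circ\pi.$$
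The right-hand side is invariant under the covering group. So this group acts on $k_{x_i}/k_{x_1}$ by a character $\chi_i$ with values in the $m$-th roots of unity.

Suppose that $\chi_i=\chi_l$. Then $k_{x_i}/k_{x_l}$ descends to a function on $C$, whose divisor is $E_1(x_i)-E_1(x_l)$ by (6). This divisor has class $x_l-x_i$, so $i=l$. Thus the $\chi_i$ are distinct. Since $a$ is coprime to $m$, the $\chi_i^a$ are distinct as well. Eigenfunctions for distinct characters are linearly independent, and hence $\dim W\ge m^{2g}$. In particular the $p_\theta$ are not all equal. ∎

## IV. A lower bound for general analytic models

We use the following standard facts over $\mathbb C$.

- **(F1) Bézout** [10, Sec. 12.3]. Each component of the common zero set of some non-constant polynomials has degree at most the product of their degrees. If an effective cycle $Z$ of dimension $c$ is cut by $c$ polynomials of degree at most $t$, the isolated intersection points have total multiplicity at most $t^c\deg Z$.
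- **(F2) Castelnuovo–Severi** [14, Ex. V.1.9]. A divisor $B$ on a product of two smooth projective curves, with degrees $n$ and $n'$ on the two kinds of fibres, satisfies $B^2\le2nn'$.
- **(F3) Seidenberg** [22]. A derivation of a Noetherian domain containing $\mathbb Q$ extends to its integral closure.
- **(F4)** [13, Lect. 18]. The cone over an irreducible projective variety $Y$ spans a vector space of dimension at most $\deg Y+\dim Y$. Linear projection does not increase the degree.

### A. Reduction to curves

Take shortest representations of two finite-rank analytic kernels, one of rank at least two. Collect all their $\theta$-factors into one vector. The Zariski closure of its range is irreducible, because $\Theta$ is connected and the vector is analytic. Polynomial identities among the factors persist on this closure.

Choose finitely many points of the range at which both ranks are attained. By Bertini's theorem, some irreducible curve in the closure passes through them. We may therefore replace $\Theta$ by a smooth projective curve $\Gamma$, and the $\theta$-factors by rational functions, keeping both ranks and all polynomial identities. The same can be done in the variable $x$.

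Let $u=\sum_{i=1}^sf_i(x)w_i$ be such a kernel, with $s\geq2$, where $x$ ranges over a connected Riemann surface. After removing their common divisor, we regard the $w_i$ as sections of a line bundle $M$ on $\Gamma$ with no common zero. Its degree is positive, so $u(x,\cdot)$ has zeros. For $x_0$ outside a discrete set, near each zero of $u(x_0,\cdot)$ we have
$$u(x,t)=\text{unit}\cdot\big(t-\tau(x)\big)^e,\qquad e\geq1,\quad\tau'(x_0)\ne0, \tag{8}$$
where $t$ is a local coordinate on $\Gamma$. Indeed, since the $f_i$ are independent, a constant $\tau$ would be a common zero of the $w_i$.

Rationality statements like the next one appear in Cheng, Di Scala and Yuan [4, Th. 2.1] and in Park [19]. We prove the version that we need.

**Lemma 4.** *If $r(\alpha)$ and $r(\beta)$ are finite for an analytic model, then $\lambda$ is a positive rational number.*

*Proof.* Put $u=p_\theta(x)^{\alpha-1}$ and $v=u^\lambda$. Some mixed derivative $\partial_{x_i}\partial_{\theta_j}\ln u$ is not identically zero. We may thus restrict $x$ to a segment on which $u$ still has rank at least two, and extend the $x$-factors holomorphically to a disc.

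For each $x$, the identity $u\,\partial_xv=\lambda v\,\partial_xu$ is polynomial in the $\theta$-factors, so it holds on $\Gamma$. Take a zero as in (8). The poles of $v$ occur at fixed points of $\Gamma$, so $v$ has an integer order $e'\geq0$ along the graph of $\tau$. Comparing the residues of $\partial_xv/v$ and $\partial_xu/u$ gives $e'=\lambda e$. Since $\lambda\ne0$, the claim follows. ∎

### B. The lower bound

The curves above can have arbitrarily large degree. The next lemma, proved in the Appendix, places any curve in a variety of bounded degree, in which no divisor of small degree passes through the curve with high multiplicity.

**Lemma 5.** *Let $\mathcal X\subset\mathbb C^N$, $N\ge4$, be an irreducible curve. There exist $d\ge1$ and polynomials $P_1,\dots,P_i$, $0\le i<N$, of degree at most $d$, which vanish on $\mathcal X$ and have independent gradients at its general point, such that the component $J\supseteq\mathcal X$ of their zero set has the following properties.*

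*(a) $\deg J\le N^{N^3(N-1)}$.*

*(b) Let $\mathcal R$ be an effective divisor on a smooth Zariski open subset of $J$ that meets $\mathcal X$. If $\mathcal R$ has multiplicity at least $\mu>0$ at a general point of $\mathcal X$, then $\deg\mathcal R>2Nd\mu\deg J$.*

*(c) Every polynomial of degree at most $Nd$ that vanishes on $\mathcal X$ vanishes on $J$.*

**Theorem 6.** *If an analytic model has $r(\alpha)=s<\infty$ and $r(\beta)<\infty$, then*
$$r(\beta)\le\max\{1,\lambda\}^{\,s-1}\,(2s)^{16s^4}.$$

*Proof.* By Lemma 4, write $\lambda=a/m$ in lowest terms. The kernels $u=p_\theta(x)^{\alpha-1}$ and $v=p_\theta(x)^{\beta-1}$ satisfy $v^m=u^a$. Reduce both variables to curves. Then $u=\sum_{j=1}^sf_j(x)w_j$ on $X\times\Gamma$, where $X$ is a smooth irreducible affine curve. After shrinking $X$, fix a nowhere vanishing algebraic vector field on it, denoted by a prime. The identity $v^m=u^a$ shows that every exponent in (8) is divisible by $m$.

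Let $N=2s$, and write points of $\mathbb C^N$ as $z=(y,\xi)$ with $y,\xi\in\mathbb C^s$. Let $\mathcal X$ be the closure of the curve $z(x)=(f(x),f'(x))$. Take $J$, $d$ and $P=(P_1,\dots,P_i)$ from Lemma 5, and put $\Delta=\deg J$. Let $J^\circ$ be the set of smooth points of $J$ with $y\neq0$. On $J^\circ\times\Gamma$ define
$$\tilde u(z,\cdot):=\sum_{j=1}^sy_jw_j.$$
This section vanishes identically on no fibre $\{z\}\times\Gamma$. Hence each component of its divisor is finite and surjective over $J^\circ$.

Let $B$ be the sum, with coefficients one, of those components whose multiplicity is not divisible by $m$. In parts (i)–(iii) we show that $B=0$. Suppose otherwise, and let $n\geq1$ be the degree of $B$ over $J^\circ$.

*(i) A vector field on $J$.* Write the Jacobian matrix of $P$ as $[P_y\ \ P_\xi]$. Let $\rho$ be the rank of $P_\xi$ at a general point of $\mathcal X$. Differentiating $P(z(x))=0$ gives $P_yf'+P_\xi f''=0$. Thus the matrix $[P_\xi\ \ P_y\xi]$ also has rank $\rho$ there. Its minors of size $\rho+1$ have degree at most $(s+1)d$, so they vanish on $J$ by Lemma 5(c).

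Choose a minor $q$ of $P_\xi$ of size $\rho$ that does not vanish identically on $\mathcal X$, with $q=1$ if $\rho=0$. Cramer's rule gives a polynomial vector $\eta$ such that $qP_y\xi+P_\xi\eta=0$ on $J$. Therefore
$$\delta:=q\,\xi\cdot\partial_y+\eta\cdot\partial_\xi$$
is tangent to $J$. Its coefficients have degree at most $sd$.

Let $z_0=z(x_0)$ with $x_0$ general. The vector $\delta(z_0)-q(z_0)z'(x_0)$ is tangent to $J$ and has zero $y$-component. Since $P_\xi$ has constant rank on $J$ near $z_0$, this vector extends to a local vector field $\zeta$ on $J$ with zero $y$-component. The flow of $\zeta$ preserves $\tilde u$, and hence each component of its divisor. If $b$ is a local equation of any sum of these components, then $\zeta b$ is a multiple of $b$. Consequently,
$$(\delta b)(z_0,t)\equiv q(z_0)\,\partial_x\big[b(z(x),t)\big]_{x=x_0}\pmod{b(z_0,t)}. \tag{9}$$

*(ii) A divisor of high multiplicity.* For local equations $b$ of $B$, the functions $\delta b|_B$ define a section $\sigma$ of $\mathcal O(B)|_B$. The map $B\to J^\circ$ is finite and flat of degree $n$. Multiplication by $\sigma$ thus gives a map between two vector bundles of rank $n$ on $J^\circ$. We examine its determinant.

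Work near a point of $B$ over $z_0$. Let $b$ be a local equation of $B$, or of one of its components through this point. Since $b$ divides $\tilde u$, equation (8) gives
$$b(z(x),t)=\text{unit}\cdot\big(t-\tau(x)\big)^k\qquad\text{for some }k\ge1.$$
By (9) and $\tau'(x_0)\neq0$, the function $(\delta b)(z_0,\cdot)$ vanishes to order exactly $k-1$ at this point.

Applied to a single component, this shows that $\delta$ is not tangent to that component. Since $B$ is reduced, $\sigma$ vanishes identically on no component of $B$. So the determinant is not identically zero. Let $\mathcal R$ be its divisor.

Now take $b$ to be an equation of $B$ itself. If $k=1$, exactly one component of $B$ passes through the point, and it does so with order one. The exponent in (8) would then not be divisible by $m$. Hence $k\ge2$ at every point of $B$ over $z_0$. These values of $k$ sum to $n$, so multiplication by $\sigma$ has corank $\sum(k-1)\ge n/2$ at $z_0$. A determinant vanishes to order at least the corank. Therefore
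$$\operatorname{mult}_{z_0}\mathcal R\ge n/2. \tag{10}$$

*(iii) The degree of $\mathcal R$.* Let $U$ be the smooth locus of the normalization of the projective closure of $J$. Extend $B$ by closure to $U\times\Gamma$, and delete from $U$ the points over which $B$ is not finite. The omitted part of the normalization has codimension at least two.

The field $\delta$ extends to a section of $T_{\mathbb P^N}\otimes\mathcal O(sd-1)$ tangent to the closure of $J$. By (F3) it lifts to $U$. Thus $\sigma$ extends to a section of $\mathcal O(B)\otimes\mathcal O(sd-1)$ on $B$.

By Bertini's theorem, $\dim J-1$ general hyperplanes cut out a smooth irreducible projective curve $C\subset U$ of degree $\Delta$. Let $B_C$ be the restriction of $B$ to $C\times\Gamma$. It has degree $n$ over $C$. It has degree at most $\Delta$ over $\Gamma$, because its general fibre is contained in the divisor of the linear form $\sum_jy_jw_j(\theta)$. Hence $B_C^2\le2n\Delta$ by (F2).

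The zeros of the determinant on $C$ and those of $\sigma$ on $B_C$ are equal in number, counted with multiplicity. Therefore
$$\deg\mathcal R\le B_C^2+(sd-1)n\Delta\le(sd+1)n\Delta\le Ndn\Delta.$$
Together with (10), this contradicts Lemma 5(b). Thus $B=0$.

*(iv) The rank of $v$.* We now have $\operatorname{div}\tilde u=mA$ on $J^\circ\times\Gamma$. The line bundles $\mathcal O(A_z)$ are $m$-th roots of $M$. There are finitely many such roots and $J^\circ$ is connected, so they all equal one bundle $L$. Every $\tilde u(z,\cdot)$ is therefore the $m$-th power of a section of $L$.

Let $\varphi_j:\mathbb PH^0(L)\to\mathbb PH^0(L^j)$ be the $j$-th power map. It is an injective morphism given by forms of degree $j$. So it multiplies the degree of a $c$-dimensional subvariety by $j^c$.

Let $Y$ be the closure of the set of points $[\tilde u(z,\cdot)]$. It is a linear projection of $J$, so it is irreducible, with $\deg Y\le\Delta$ and $c:=\dim Y\le s-1$. The irreducible variety $Y':=\varphi_a(\varphi_m^{-1}(Y))$ has dimension $c$ and degree $\lambda^c\deg Y$.

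Write $u(x,\cdot)=\kappa_x^m$ with $\kappa_x\in H^0(L)$. By $v^m=u^a$, the $m$-th power of the rational section $v(x,\cdot)/\kappa_x^a$ does not depend on $x$. These sections thus differ only by constant factors. Hence the functions $v(x,\cdot)$ and the sections $\kappa_x^a$ span spaces of the same dimension. Since $[\kappa_x^a]\in Y'$, (F4) and Lemma 5(a) give
$$r(\beta)\le\lambda^c\Delta+c\le\max\{1,\lambda\}^{\,s-1}N^{N^4}.$$
Putting $N=2s$ completes the proof. ∎

We can now compare any two orders. For $s\ge2$, let $R_{\alpha,\beta}(s)$ be the supremum of the finite values of $r(\beta)$ over analytic models with $r(\alpha)\le s$.

**Corollary 7.** *Let $\alpha,\beta\ne1$.*

*(a) If $\lambda$ is not a positive rational number, no analytic model has finite rank at both orders.*

*(b) If $\lambda$ is a positive integer, then $R_{\alpha,\beta}(s)=\binom{s+\lambda-1}{\lambda}$.*

*(c) If $\lambda$ is a positive rational number that is not an integer, there are $c_1,c_2>0$, depending only on $\lambda$, such that for all large $s$,*
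$$\exp(c_1\sqrt s)\le R_{\alpha,\beta}(s)\le\exp(c_2s^4\ln s).$$

*In particular, if $r(\beta)=R$ is finite and large, then $r(\alpha)\ge c_3(\ln R/\ln\ln R)^{1/4}$, where $c_3>0$ depends only on $\lambda$.*

*Proof.* Part (a) is Lemma 4. The upper bound in (b) follows from the multinomial theorem. It is attained on $\mathbb S=\Theta=(1,2)$ by
$$p_\theta(x)^{\alpha-1}\propto\sum_{i=0}^{s-1}(x\theta)^{(\lambda+1)^i},$$
because the monomials in the $\lambda$-th power have distinct exponents. Part (c) follows from Theorem 6 and from Theorem 3 with $g=\lfloor\sqrt s/m\rfloor-1$.

For the last assertion we may assume that $s=r(\alpha)\le\ln R$. Theorem 6 then gives $\ln R=O(s^4\ln\ln R)$. ∎

*Remark 2.* Theorem 6 fails on finite alphabets. Take $p_\theta(x)\propto1+\theta x$ with $\theta\in(0,1)$ and $x\in\{1,\dots,R\}$, $R\geq 2$. Then $r(2)=2$, while $r(3/2)=R$ because the functions $\theta\mapsto\sqrt{1+\theta x}$ have distinct branch points. The same formula on $\mathbb S=(0,1)$ gives $r(3/2)=\infty$, so finiteness of $r(\beta)$ must also be assumed.

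## V. Summary and concluding remarks

The projection theorems of [11] apply at every order at which a model has a power-law representation. For identifiable regular $\mathbb M^{(\alpha)}$-families, the given order already has the least possible rank. For curved analytic families, we showed that another order can replace a finite number $R$ of statistics by $O((\ln R)^2)$. For fixed orders, the lower bound shows that no analytic model goes below a fixed power of $\ln R$. We also determined the pairs of orders at which such reductions occur.

The exponent of $\ln R$ remains open: our bounds place it between $1/4$ and $2$. For the special kernels $Q(x\theta)$, the lower bound of [21] is stronger than ours. All our results concern exact reduction of the estimating equations. They do not bound the number of averages needed to solve those equations approximately.

## Appendix: Proof of Lemma 5

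The choice of a gap between successive degrees is in the spirit of Faltings' product theorem [9]. Related lower bounds for Hilbert functions are due to Chardin and Philippon [3] and Walsh [23]. We argue directly in order to obtain explicit constants.

Let $I$ be the ideal of $\mathcal X$. Let $H(t)$ be the dimension of the space of polynomials of degree at most $t$, modulo $I$. In any infinite subset of $\mathcal X$ we can choose $H(t)$ points $z_l$, and polynomials $L_l$ of degree at most $t$, such that $L_l$ equals one at $z_l$ and zero at the other chosen points. We call this a Lagrange system of degree $t$.

For $1\le j<N$, let $d_j$ be the least $t$ such that the gradients of the elements of $I$ of degree at most $t$ span at least $j$ dimensions at a general point of $\mathcal X$. Put $d_0=1$ and $d_N=\infty$. Choose $P_j\in I$ with $\deg P_j\le d_j$ and with independent gradients at a general point.

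*(i) Growth of $H$.* Put $\kappa=2N^2$. We claim that
$$H(d_{j+1})\ge H(d_j)\Big(\frac{d_{j+1}}{\kappa d_j}\Big)^{N-j},\qquad0\le j\le N-2. \tag{11}$$
This is clear if $d_{j+1}\le\kappa d_j$. Otherwise put $e=N-j$ and $\nu=\lfloor d_{j+1}/(Nd_j)\rfloor$.

Near a general point of $\mathcal X$, the zero set $V$ of $P_1,\dots,P_j$ is smooth of dimension $e$. Fix $e$ ambient coordinates that are local coordinates on $V$ at such points. Cramer's rule gives $e$ polynomial vector fields that annihilate $P_1,\dots,P_j$ and span the tangent space there. Each raises degrees by at most $jd_j$. By the definition of $d_{j+1}$, each maps the elements of $I$ of degree less than $d_{j+1}$ into $I$.

Take a Lagrange system of degree $d_j$ at general points, and consider
$$Q=\sum_lL_l^\nu q_l,$$
where the $q_l$ are polynomials of degree less than $\nu$ in the $e$ chosen coordinates. Then $\deg Q<2d_j\nu$. After at most $\nu$ applications of the vector fields, the degree is still less than $(j+2)d_j\nu\le d_{j+1}$.

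If $Q\in I$, all these derivatives therefore lie in $I$. So $Q|_V$ vanishes to order at least $\nu$ at each $z_l$. The terms with other indices already vanish to that order at $z_l$. Hence so does $q_l$, which forces $q_l=0$. It follows that
$$H(d_{j+1})\ge H(d_j)\binom{\nu-1+e}{e}\ge H(d_j)\Big(\frac{\nu}{N}\Big)^e.$$
Since $\nu\ge d_{j+1}/(2Nd_j)$, this proves (11).

*(ii) Choice of $J$.* Let $T=N^{2N^2}$, and let $i$ be the least index with $d_{i+1}>Td_i$. Put $d=d_i$, and let $J$ be the component through $\mathcal X$ of the zero set of $P_1,\dots,P_i$. Then $d_j\le T^j$ for $j\le i$. By (F1),
$$\deg J\le d_1\cdots d_i\le T^{N(N-1)/2},$$
which is (a).

If $i=N-1$, then $J=\mathcal X$, so (b) is vacuous and (c) is immediate. Otherwise put $t=d_{i+1}$ and $e=N-i$. Multiplying (11) over $0\le j\le i$ gives
$$H(t)\ge\kappa^{-N(N+1)/2}\,d_1\cdots d_i\,t^e\ge\kappa^{-N(N+1)/2}\,t^e\deg J. \tag{12}$$

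*(iii) Proof of (b) and (c).* Let $\mathcal R$ be as in (b). Take a Lagrange system of degree $t$ at general points of $\mathcal X$. The product of $L_l$ with an affine function vanishing at $z_l$ has degree at most $t+1$ and vanishes at all the chosen points. These products generate the maximal ideal at $z_l$.

Hence $e-1$ general polynomials of degree at most $t+1$ through the chosen points meet $\mathcal R$ in an isolated point at each $z_l$, with multiplicity at least $\mu$. By (F1),
$$\mu H(t)\le(t+1)^{e-1}\deg\mathcal R.$$
Combining this with (12) and $t>Td$, we get
$$\deg\mathcal R>2^{-N}\kappa^{-N(N+1)/2}\,T\,d\mu\deg J.$$
For $N\ge4$ we have $\kappa^{N(N+1)/2}\le N^{25N^2/16}$ and $2N\,2^N\le N^{N^2/4}$. The right-hand side is thus at least $2Nd\mu\deg J$, which proves (b).

A polynomial violating (c) would cut out on $J$ a divisor of degree at most $Nd\deg J$ containing $\mathcal X$. This contradicts (b) with $\mu=1$. ∎

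## References

[1] A. Al Helal and J. Lebl, "Hermitian rank in ideal powers," arXiv:2503.05976.

[2] A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones, "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, vol. 85, pp. 549–559, 1998.

[3] M. Chardin and P. Philippon, "Régularité et interpolation," *J. Algebraic Geom.*, vol. 8, pp. 471–481, 1999.

[4] X. Cheng, A. J. Di Scala, and Y. Yuan, "Kähler submanifolds and the Umehara algebra," arXiv:1601.05907.

[5] D. Coppersmith and J. Davenport, "Polynomials whose powers are sparse," *Acta Arith.*, vol. 58, pp. 79–87, 1991.

[6] I. Csiszár and F. Matúš, "Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities," *Kybernetika*, vol. 48, pp. 637–689, 2012.

[7] I. Csiszár and P. C. Shields, *Information Theory and Statistics: A Tutorial*. Now Publishers, 2004.

[8] P. Erdős, "On the number of terms of the square of a polynomial," *Nieuw Arch. Wiskunde*, vol. 23, pp. 63–65, 1949.

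[9] G. Faltings, "Diophantine approximation on abelian varieties," *Ann. of Math.*, vol. 133, pp. 549–576, 1991.

[10] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998.

[11] A. Gayen and M. A. Kumar, "Projection theorems and estimating equations for power-law models," arXiv:1905.01434.

[12] A. Gayen and M. A. Kumar, "Generalized Fisher-Darmois-Koopman-Pitman theorem and Rao-Blackwell type estimators for power-law distributions," arXiv:2205.00530.

[13] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[14] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[15] M. C. Jones, N. L. Hjort, I. R. Harris, and A. Basu, "A comparison of related density-based minimum divergence estimators," *Biometrika*, vol. 88, pp. 865–873, 2001.

[16] M. A. Kumar and I. Sason, "Projection theorems for the Rényi divergence on α-convex sets," *IEEE Trans. Inf. Theory*, vol. 62, pp. 4924–4935, 2016.

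[17] M. A. Kumar and R. Sundaresan, "Minimization problems based on relative α-entropy II: Reverse projection," *IEEE Trans. Inf. Theory*, vol. 61, pp. 5081–5095, 2015.

[18] D. Mumford, *Abelian Varieties*. Oxford University Press, 1970.

[19] J. Park, "Finite-rank rigidity and Nash-curve discreteness for correlation potentials," arXiv:2610.40475.

[20] A. Schinzel, "On the number of terms of a power of a polynomial," *Acta Arith.*, vol. 49, pp. 55–70, 1987.

[21] A. Schinzel and U. Zannier, "On the number of terms of a power of a polynomial," *Rend. Lincei Mat. Appl.*, vol. 20, pp. 95–98, 2009.

[22] A. Seidenberg, "Derivations and integral closure," *Pacific J. Math.*, vol. 16, pp. 167–173, 1966.

[23] M. N. Walsh, "The polynomial method over varieties," *Invent. Math.*, vol. 222, pp. 469–512, 2020.
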